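\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PVE}{\mathrm{PVE}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}

\title{\bf Inference on the proportion of variance explained:\\
a short proof by moving one singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) is usually summarized by the proportion of
variance explained (PVE) by each retained component. Perry, Panigrahi, Bien and
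Witten gave finite-sample tests and confidence intervals for a population PVE
that remain valid when the number of components is chosen from the data. These
rest on the uniformity of a conditional pivot, which they deduce from the joint
density of all singular values and singular vectors of a Gaussian matrix.

We prove their uniformity and coverage theorems in full without that density.
Adding a constant to one singular value is a map between open sets of matrices,
and its Jacobian follows from two linear equations. One ordinary change of
variables then gives the conditional law of that singular value. The argument
needs no invariant measures, differential forms, or Kac--Rice formula.
\end{abstract}

\noindent{\it Keywords:} Principal Component Analysis, Selective Inference,
Conditional Pivot, Change of Variables

\section{Introduction}

Principal component analysis (PCA) describes an $n\times p$ data matrix $X$
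through its leading singular vectors. An analyst inspects the singular values
$s_1(X)\ge\dots\ge s_p(X)$, decides how many components to keep, and reports the
proportion of variance explained (PVE), $s_k(X)^2/\sum_j s_j(X)^2$, for each of
them. Both the directions and their number are chosen from the data, and a
statement of uncertainty has to allow for both choices.

\citet{perry} make this allowance by conditioning, in the framework of
\citet{fithian}. Their main result says that a ratio of two one-dimensional
integrals is exactly uniform, given the $k$th singular vectors and the event that
the $k$th component is kept. From it they deduce a coverage theorem for a
population PVE. In this paper, we give a simpler proof of these theorems.

Two routes to such pivots appear in earlier work. \citet{choi}, who obtained the
pivot without selection, and \citet{perry} start from the joint density of the
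three factors of the singular value decomposition (SVD). The remaining steps are
brief, because the difficulty lies in that density. To establish it, one
constructs invariant measures on a Stiefel manifold and an orthogonal group, and
computes the Jacobian of the SVD relative to them, classically with exterior forms
\citep{muirhead,edelman}. The other route, taken by \citet{taylor} for $k=1$ and
developed for general Gaussian fields by \citet{azais}, applies the Kac--Rice
formula on a manifold.

Our starting point is that a conditional density is determined by its ratios. It
is therefore enough to compare a matrix $x$ with the matrices $x+\tau uv^\top$,
where $(u,v)$ is the $k$th singular pair of $x$. This comparison takes place
inside $\RR^{n\times p}$, and never asks how the singular vectors are distributed.
Our contributions are the following.
\begin{enumerate}
\item We derive the conditional law of $s_k(X)$ from the single change of
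variables $x\mapsto x+\tau uv^\top$.
\item We obtain self-contained proofs of both theorems of \citet{perry}, for every
mean matrix, every index $k$, and every selection rule.
\end{enumerate}

The ingredients have precedents. Resampling along a family of transformations,
with weight equal to density times Jacobian, is the generalized Gibbs step of
\citet{liu}; we use their device to identify a conditional law. Differentiating
the equations for singular vectors is standard, and \citet{candes} compute in this
way the differential and divergence of general maps that alter singular values.
The determinant that we meet is the Hessian determinant of \citet{taylor}, and it
also occurs in the tube method \citep{kuriki}. The passage from the conditional
law to tests and intervals follows \citet{perry}. The theorems are theirs; what we
add is the shorter route to the conditional law.

Section~\ref{sec:setup} fixes the model and states the uniformity theorem.
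Section~\ref{sec:inference} turns to tests and confidence intervals, and
Section~\ref{sec:discussion} compares the proofs. All proofs are in the Appendix.

\section{Preliminaries for the pivot}\label{sec:setup}

\subsection{A model for the data matrix}

Fix integers $1\le k\le p\le n$, and let
\begin{equation}\label{eq:model}
X=\Theta+E,\qquad E_{ij}\ \text{independent } N(0,\sigma^2),
\end{equation}
where $\Theta\in\RR^{n\times p}$ is arbitrary and $\sigma>0$ is known. Let
$\Omega$ be the open set of matrices $x$ with $s_1(x)>\dots>s_p(x)>0$. Its
complement is the zero set of a nonzero polynomial, namely $\det(x^\top x)$ times
the discriminant of the characteristic polynomial of $x^\top x$. Hence
$X\in\Omega$ almost surely. We set $s_0=\infty$ and $s_{p+1}=0$.

Write $u(x)$ and $v(x)$ for the $k$th left and right unit singular vectors. On
$\Omega$ they are unique up to a common sign, which we fix by making the first
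nonzero entry of $v(x)$ positive; see Remark~\ref{rem:conventions}.

\subsection{The parameter and the selection event}

The population PVE of \citet{perry} is
\begin{equation}\label{eq:pve}
\PVE_k(x):=\frac{\theta(x)^2}{\|\Theta\|_F^2},\qquad
\theta(x):=u(x)^\top\Theta\,v(x).
\end{equation}
Throughout, $0/0:=0$ and $a/0:=\infty$ for $a>0$. In particular, $\PVE_k(x)=0$
when $\Theta=0$.

The number of components kept is $r(s(X))$, where $r$ is any Borel function of the
vector $s(X)$ of singular values, such as an elbow rule. We assume that
$k\le r(s(X))$ has positive probability, and we condition on
\[
A(X,x):=\{u(X)=u(x),\ v(X)=v(x),\ k\le r(s(X))\}.
\]

\subsection{Deriving the conditional law}

For $x\in\Omega$, collect everything except the $k$th singular value in
\[
Z(x):=\big(u(x),\ v(x),\ x-s_k(x)\,u(x)v(x)^\top\big).
\]
Let $z=(u,v,R)=Z(x)$. The nonzero singular values of $R$ are the $s_j(x)$ with
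$j\ne k$, so the following depend on $x$ only through $z$:
\[
\theta_z:=u^\top\Theta v,\qquad
I_z:=\big(s_{k+1}(x),\,s_{k-1}(x)\big),\qquad
w_z(t):=t^{n-p}\prod_{j\ne k}\big|t^2-s_j(x)^2\big|.
\]
Replacing $s_k(x)$ by $t\in I_z$ in the SVD of $x$ preserves the order of the
singular values. Thus
\begin{equation}\label{eq:segment}
R+tuv^\top\in\Omega,\qquad s_k(R+tuv^\top)=t,\qquad Z(R+tuv^\top)=z
\qquad(t\in I_z).
\end{equation}
The weight $w_z$ measures the change in volume along this segment.

\begin{lemma}[Moving one singular value]\label{lem:shift}
For $\tau\in\RR$, let $\Omega_\tau:=\{x\in\Omega: s_k(x)+\tau\in I_{Z(x)}\}$. The
map $T_\tau(x):=x+\tau\,u(x)v(x)^\top$ is a diffeomorphism from $\Omega_\tau$ onto
$\Omega_{-\tau}$. With $s=s_k(x)$ and $z=Z(x)$,
\[
|\det DT_\tau(x)|=\frac{w_z(s+\tau)}{w_z(s)}.
\]
\end{lemma}

Combining this weight with the Gaussian factor, we define
\[
h_z(t;\delta):=\exp\Big(-\frac{t^2}{2\sigma^2}+\frac{t\delta}{\sigma^2}\Big)\,w_z(t).
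\]

\begin{proposition}[The conditional law of $s_k(X)$]\label{prop:law}
Under \eqref{eq:model}, given $Z(X)=z$, the variable $s_k(X)$ has the probability
density $q_z$ that is proportional to $h_z(\cdot\,;\theta_z)$ on $I_z$ and is zero
elsewhere.
\end{proposition}

Selection restricts $s_k(X)$ to $J_z:=\{t\in I_z: k\le r(s(R+tuv^\top))\}$. In our
notation, the pivot of \citet[Section~2.3]{perry} is
\begin{equation}\label{eq:pivot}
\PP_\delta(x):=
\frac{\int_{J_z\cap(s_k(x),\infty)}h_z(t;\delta)\,dt}{\int_{J_z}h_z(t;\delta)\,dt},
\qquad z=Z(x),
\end{equation}
and their main result reads as follows.

\begin{theorem}[Uniformity of the pivot]\label{thm:uniform}
Under \eqref{eq:model}, for every $\alpha\in(0,1)$ and $x\in\RR^{n\times p}$,
\[
\Pr\big(\PP_{\theta(x)}(X)\le\alpha\ \big|\ A(X,x)\big)=\alpha .
\]
\end{theorem}

\begin{remark}[Conventions]\label{rem:conventions}
The matrix $x$ enters only through the unit vectors $u(x),v(x)$; for
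$x\notin\Omega$, any $k$th singular pair may be used. As in \citet{perry}, the law
given $A(X,x)$ is a mixture of explicit conditional laws of $s_k(X)$, here indexed
by $R$. We prove uniformity under each of these laws, so no $x$ is exceptional.

Of the sign convention we use only \eqref{eq:segment}. Any measurable convention
that does not depend on $s_k$ works equally well, as do independent random signs.
Some such restriction is implicit in the theorem, since otherwise the sign of
$v(X)$ could record whether the pivot exceeds $1/2$.
\end{remark}

\section{Conducting inference with the pivot}\label{sec:inference}

\subsection{Hypothesis tests}

The hypothesis $\PVE_k(x)=0$ says that $\theta(x)=0$, so
Theorem~\ref{thm:uniform} has the following special case.

\begin{corollary}[Selective type 1 error]
If $\PVE_k(x)=0$, then $\Pr(\PP_0(X)\le\alpha\mid A(X,x))=\alpha$ for every
$\alpha\in(0,1)$.
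\end{corollary}

\subsection{Confidence intervals}

The interval of \citet[Section~3.2]{perry} treats the two parts of the ratio
\eqref{eq:pve} separately, after splitting the data as in \citet{rasines}. Fix
$c>0$ and $\alpha_1,\alpha_2\in(0,1)$. With $E'$ an independent copy of $E$, put
\[
X^{(1)}:=X+cE',\qquad X^{(2)}:=X-c^{-1}E'.
\]
These matrices are jointly Gaussian and uncorrelated, hence independent. They
follow \eqref{eq:model} with variances $\sigma_1^2=\sigma^2(1+c^2)$ and
$\sigma_2^2=\sigma^2(1+c^{-2})$.

For the numerator, compute \eqref{eq:pivot} with $\sigma_1$ in place of $\sigma$,
and let
\[
C:=\big\{\delta\in\RR:\ \alpha_1/2\le\PP_\delta(X^{(1)})\le1-\alpha_1/2\big\},
\qquad
L^{\num}:=\inf_{\delta\in C}\delta^2,\qquad U^{\num}:=\sup_{\delta\in C}\delta^2 .
\]
For the denominator, let $Q:=\|X^{(2)}\|_F^2/\sigma_2^2$, let $G_\lambda$ be the
distribution function of the $\chi^2_{np}$ law with noncentrality
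$\lambda/\sigma_2^2$, and let
\[
D:=\big\{\lambda\ge0:\ \alpha_2/2\le G_\lambda(Q)\le1-\alpha_2/2\big\}.
\]
This set is bounded, since $G_\lambda(Q)\to0$ as $\lambda\to\infty$. Let
$L^{\den}$ and $U^{\den}$ be its infimum and supremum, both taken to be $0$ if it
is empty.

\begin{theorem}[Selective coverage]\label{thm:coverage}
For every $x\in\RR^{n\times p}$,
\[
\Pr\left(\frac{L^{\num}}{U^{\den}}\le\PVE_k(x)\le\frac{U^{\num}}{L^{\den}}
\ \middle|\ A(X^{(1)},x)\right)\ge(1-\alpha_1)(1-\alpha_2)\ge1-\alpha_1-\alpha_2 .
\]
Moreover, given $A(X^{(1)},x)$, the set $C$ is almost surely a compact interval,
whose endpoints are the unique solutions of $\PP_\delta(X^{(1)})=\alpha_1/2$ and
$\PP_\delta(X^{(1)})=1-\alpha_1/2$.
\end{theorem}

The same proof applies to any other level $1-\alpha_2$ interval for
$\|\Theta\|_F^2$ computed from $X^{(2)}$.

\section{Discussion}\label{sec:discussion}

We have shown that the guarantees of \citet{perry} follow from the effect on
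volume of moving a single singular value. A complete proof through the joint
density contains three steps that are absent here.
\begin{enumerate}
\item It puts invariant measures on two manifolds of orthonormal frames. We use
only Lebesgue measure.
\item It changes variables through the SVD, a $2^p$-to-one map from a product of
manifolds. Our map goes between open subsets of $\RR^{n\times p}$, and its inverse
is $T_{-\tau}$.
\item It differentiates every singular vector, obtains a factor for every pair of
singular values, and then discards the factors free of $s_k$ by conditioning. We
differentiate one singular pair and obtain only the factors in the pivot.
\end{enumerate}
One Jacobian remains, and it is computed in full below. Beyond linear algebra and
basic integration, the only outside fact we use is the smoothness of a simple
eigenpair.

\appendix
\section{Theory and proofs}

\subsection{Proofs of Section~\ref{sec:setup} results}

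We use a standard consequence of the implicit function theorem \citep{magnus}:
near a real symmetric matrix with a simple eigenvalue, that eigenvalue and a
suitably signed unit eigenvector are smooth functions of the matrix. Applied to
$x^\top x$, it gives locally smooth choices of $s_k$, $v$ and $u=xv/s_k$ on
$\Omega$.

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The set $\Omega_\tau$ is open, and $T_\tau$ is smooth because $uv^\top$ does not
depend on the choice of sign. By \eqref{eq:segment}, $T_\tau$ preserves $Z$ and
adds $\tau$ to $s_k$. It therefore maps $\Omega_\tau$ onto $\Omega_{-\tau}$, with
inverse $T_{-\tau}$.

The map $T_\tau$ commutes with left and right multiplication by orthogonal
matrices, so we may compute its Jacobian at a point $x$ where $u$ and $v$ are the
first coordinate vectors. Let a dot denote the derivative in a direction $\dot x$.
Since $u$ and $v$ have unit length, we can write
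\[
x=\begin{pmatrix}s&0\\0&B\end{pmatrix},\qquad
\dot x=\begin{pmatrix}*&b_2^\top\\ b_1&*\end{pmatrix},\qquad
\dot u=\begin{pmatrix}0\\a_1\end{pmatrix},\qquad
\dot v=\begin{pmatrix}0\\a_2\end{pmatrix},
\]
where $B$ is $(n-1)\times(p-1)$ with singular values $s_j(x)$, $j\ne k$.
Differentiating $xv=su$ and $x^\top u=sv$, and dropping the first coordinates,
gives $b_1=sa_1-Ba_2$ and $b_2=sa_2-B^\top a_1$. For the stacked vectors
$a=(a_1,a_2)$ and $b=(b_1,b_2)$, this says
\[
b=M(s)\,a,\qquad
M(t):=\begin{pmatrix}tI_{n-1}&-B\\-B^\top&tI_{p-1}\end{pmatrix}.
\]
For $t>0$, taking a Schur complement gives
\[
|\det M(t)|=t^{n-1}\big|\det(tI_{p-1}-t^{-1}B^\top B)\big|=w_z(t),
\]
with empty determinants equal to one. In particular, $M(s)$ is invertible. Now
\[
DT_\tau(x)\,\dot x=\dot x+\tau\,(\dot uv^\top+u\dot v^\top)
=\dot x+\tau\begin{pmatrix}0&a_2^\top\\a_1&0\end{pmatrix}.
\]
This linear map fixes the starred blocks and sends $b$ to
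$b+\tau a=M(s+\tau)M(s)^{-1}b$. Its determinant therefore has absolute value
$w_z(s+\tau)/w_z(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
Let $f$ be the density of $X$, and let $z=(u,v,R)$. Since $u^\top Rv=0$, we have
$\|R+tuv^\top-\Theta\|_F^2=\|R-\Theta\|_F^2+t^2-2t\theta_z$. Hence
\[
q_z(t)\propto f(R+tuv^\top)\,w_z(t)\qquad(t\in I_z).
\]
For $x\in\Omega_\tau$, $y=T_\tau(x)$ and $z=Z(x)=Z(y)$, Lemma~\ref{lem:shift}
thus gives
\[
q_z\big(s_k(x)+\tau\big)\,f(x)=q_z\big(s_k(y)-\tau\big)\,f(y)\,|\det DT_\tau(x)| .
\]
So, for any Borel function $g\ge0$, the substitution $y=T_\tau(x)$ yields
\begin{multline*}
\int_\Omega g\big(s_k(x)+\tau,Z(x)\big)\,q_{Z(x)}\big(s_k(x)+\tau\big)\,f(x)\,dx\\
=\int_\Omega g\big(s_k(y),Z(y)\big)\,q_{Z(y)}\big(s_k(y)-\tau\big)\,f(y)\,dy,
\end{multline*}
the integrands being zero outside $\Omega_\tau$ and $\Omega_{-\tau}$,
respectively. Integrate over $\tau\in\RR$ and apply Tonelli's theorem. On the
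right, $q_{Z(y)}$ integrates to one, and we are left with
\[
\EE\int g\big(t,Z(X)\big)\,q_{Z(X)}(t)\,dt=\EE\,g\big(s_k(X),Z(X)\big).
\]
This is the defining property of the conditional density of $s_k(X)$ given $Z(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Given $Z(X)=z$, selection is the event $s_k(X)\in J_z$. By
Proposition~\ref{prop:law}, the values of $z$ for which $J_z$ has Lebesgue measure
zero carry no mass after selection. For every other $z$, the density of $s_k(X)$
given $Z(X)=z$ and selection is proportional to $h_z(\cdot\,;\theta_z)$ on $J_z$.
By \eqref{eq:pivot}, $\PP_{\theta_z}(X)$ is the continuous survival function of
this law evaluated at $s_k(X)$, so it is uniform on $(0,1)$. Finally,
$\theta_z=\theta(x)$ whenever $z=(u(x),v(x),R)$. Averaging over $R$ proves the
theorem.
\end{proof}

\subsection{Proofs of Section~\ref{sec:inference} results}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
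Condition throughout on $A(X^{(1)},x)$. This leaves the law of $X^{(2)}$ unchanged
and keeps it independent of $X^{(1)}$. By Theorem~\ref{thm:uniform} applied to
$X^{(1)}$, the event $\theta(x)\in C$ has probability $1-\alpha_1$. Since
$G_\lambda(Q)$ is uniform for $\lambda=\|\Theta\|_F^2$, the event
$\|\Theta\|_F^2\in D$ has probability $1-\alpha_2$. Both occur with probability
$(1-\alpha_1)(1-\alpha_2)$, and then
\[
\frac{L^{\num}}{U^{\den}}\le\frac{\theta(x)^2}{\|\Theta\|_F^2}\le\frac{U^{\num}}{L^{\den}} .
\]
This includes the cases with a zero denominator, because under our conventions
$a/b$ is nondecreasing in $a$ and nonincreasing in $b$ on all of $[0,\infty)^2$.

For the last assertion, write $s=s_k(X^{(1)})$ and $z=Z(X^{(1)})$, and use
$\sigma_1$ in $h_z$. By Theorem~\ref{thm:uniform},
$0<\PP_{\theta(x)}(X^{(1)})<1$ almost surely, so $J_z$ has positive measure on
each side of $s$. Then
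\[
\frac{\PP_\delta(X^{(1)})}{1-\PP_\delta(X^{(1)})}
=\frac{\int_{J_z\cap(s,\infty)}e^{\delta(t-s)/\sigma_1^2}\,h_z(t;0)\,dt}
{\int_{J_z\cap(0,s)}e^{\delta(t-s)/\sigma_1^2}\,h_z(t;0)\,dt}.
\]
The Gaussian factor in $h_z$ makes both integrals finite and continuous in
$\delta$. As $\delta$ runs through $\RR$, the numerator increases strictly from
$0$ to $\infty$ and the denominator decreases strictly from $\infty$ to $0$, by
dominated and monotone convergence. Hence $\delta\mapsto\PP_\delta(X^{(1)})$ is an
increasing bijection from $\RR$ onto $(0,1)$, and $C$ has the stated form.
\end{proof}

\end{document}
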